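# The Price of the Majority Rule in Federated Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust federated meta-learning seeks inference for the prevailing model, the parameter vector shared by more than half of $L$ sites. We ask how closely a confidence set that is uniformly valid under this majority rule can match an oracle that knows the eligible sites. The sites report independent Gaussian estimates with a known common covariance. Accuracy means excluding false values that differ from the truth by an element of a given set, when at most $k$ sites are ineligible. For every such set and in every dimension, we show that the required total sample size is at least of the order that the oracle needs when its significance level is multiplied by $e^{-K}$, where
$$K=\frac{k+\sqrt L}{\log(e+k^2/L)}.$$
A randomized procedure, which is not computationally efficient in general, attains this order for $k\lesssim L/(\log L\log\log L)$. No formula of this kind holds when $L/\log L\ll k\ll L$. In the matching range, an $s$-sparse prevailing model in $\mathbb R^d$ can be distinguished from zero at squared norm of order $\{K+s\log(1+\sqrt{dK}/s)\}/(nL)$ and at no smaller order, where $n$ is the sample size per site.

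**Keywords:** Majority rule; Minimax lower bound; Multi-source data; Uniformly valid inference; High-dimensional inference.

## 1 Introduction

A finding is more credible when it recurs across hospitals or cohorts. Pooling all sources does not establish such recurrence, because a few atypical sources can create a pooled signal or cancel one. Guo, Li, Han and Cai (2023) address this problem through the majority rule: more than half of $L$ sites share a vector $\theta^*$, and the other sites are unrestricted. Their RIFL method constructs confidence sets for coordinates, sub-vectors and the quadratic form $\|\theta^*\|_2^2$, allowing for mistakes in site selection.

Their Theorem 3 shows that RIFL matches an oracle interval when exactly $\lfloor L/2\rfloor+1$ sites are eligible and all other sites are well separated from them. This leaves open how well any method can do in other configurations. For a scalar parameter, Wang, Chai and Gao (2026) recently found the optimal rate in a closely related mixture model. For a vector, their result does not give the answer. The direction in which the sites should be compared is unknown, and in high dimensions it cannot be estimated consistently at the signal strengths of interest.

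In this paper, we determine the cost of the majority rule for vector parameters in the Gaussian model with known covariance. Coverage is required under the majority rule alone. Accuracy is required when at most $k<L/2$ sites are ineligible. Define
$$K=\frac{k+\sqrt L}{\log(e+k^2/L)},\qquad K_+=K+\frac{k^2}{L}\log\frac{eL}{k},\tag{1}$$
where the last term is zero for $k=0$. Our results hold up to constants that depend only on the significance level $\alpha$.

1. For an arbitrary set of alternatives, every uniformly valid method needs as many observations as the oracle needs at level $\alpha e^{-K}$ (Theorem 1).
2. When $k/L$ is bounded away from $1/2$, the oracle's sample size at level $\alpha e^{-K_+}$ suffices (Theorem 2). The two bounds match for $k\lesssim L/(\log L\log\log L)$.
3. This range is maximal up to the factor $\log\log L$ (Theorem 3).

Thus, when all sites agree, not knowing that they agree costs as much as testing at level $\alpha e^{-\sqrt L}$. A union bound over the candidate majorities would give an exponent of order $L$. Theorem 4 turns these results into explicit rates for sparse models and a lower bound on the length of intervals for $\|\theta^*\|_2^2$.

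### 1.1 Related literature

Uniformly valid inference under the majority rule was developed for invalid instruments by Guo (2021) and for multi-source data by Guo et al. (2023). The statement that most sites have a zero parameter is a partial conjunction null hypothesis (Benjamini and Heller, 2008).

The closest work is Wang et al. (2026), which builds on Kotekal and Gao (2024) and Luo and Gao (2024). They consider $L$ unit-variance scalar observations, of which an unknown fraction $\varepsilon$, bounded away from $1/2$, have shifted means. The optimal adaptive interval has length of order $L^{-1/4}+\{\varepsilon/\log(e+L\varepsilon^2)\}^{1/2}$. This is $\sqrt{K/L}$ with $k=\varepsilon L$, so the scalar rate is theirs. Our final testing step is a version of their characteristic function certificate. We show that the same $K$ governs every set of alternatives in every dimension, and we find where this stops being true.

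Canonne et al. (2023) determine, up to logarithmic factors, the sample complexity of testing a dense Gaussian mean under adversarial contamination. Their contamination fraction is small under both hypotheses, whereas our null hypothesis allows almost half of the sites to be shifted. They examine the variance along the sample mean and discuss tests based on stable subsets. Both ideas are related to our construction. The exponent $3/4$ in our dense example has an analogue in the degree variance test of Arias-Castro and Verzelen (2014).

We also use a known fact about ordinary Gaussian testing: the second moment bound, optimized over priors, is sharp up to a constant factor in sample size. A version appears as Theorem 2 of arXiv:2612.47594. The underlying use of reverse hypercontractivity is found in Liu, van Handel and Verdú (2018) and Nagda and Wein (2026). We include a proof because we need a convex acceptance region.

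### 1.2 Paper organization and notations

Section 2 formulates the problem, and Section 3 describes the procedure. Section 4 gives the general theory, and Section 5 treats sparse models. All proofs are in the Appendix.

We fix $\alpha\in(0,1/4]$. The positive constants $c$ and $C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha$. We write $\|\cdot\|$ for the Euclidean norm, $\Phi$ for the standard normal distribution function, and $Z,Z'$ for independent standard Gaussian vectors. Put
$$\varepsilon=k/L,\qquad \ell=\log(e+k^2/L),\qquad w=\varepsilon+L^{-1/2},$$
so that $K=Lw/\ell$. Since $\log(e+x^2)\le 1+x$ for $x\ge0$, we have $\sqrt L\le K\le 2L$.

## 2 Formulation and Statistical Inference Challenges

### 2.1 Model assumptions

For $L\ge2$, the sites report independent estimates
$$X_l\sim\mathcal N(\theta^{(l)},I_d/n),\qquad 1\le l\le L,\tag{2}$$
where $n>0$ is treated as a real number. This is the Gaussian limit of the parametric setting in Guo et al. (2023, Section 5.1), with a common covariance that has been standardized. Known site-specific covariances between fixed multiples of $I_d/n$ change only the constants, because independent noise can be added to pass between the models.

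Let $\mathcal V(\theta)=\{l:\theta^{(l)}=\theta\}$.

**Assumption 1 (Majority rule).** Some $\theta^*\in\mathbb R^d$ satisfies $|\mathcal V(\theta^*)|>L/2$.

A possibly randomized set $\mathrm{CS}$ is *uniformly valid* if $\mathbf P(\theta^*\in\mathrm{CS})\ge1-\alpha$ whenever Assumption 1 holds. Uniform validity of an interval for $\|\theta^*\|^2$ is defined in the same way.

Throughout, $\Theta\subset\mathbb R^d$ is nonempty and bounded away from zero, and $k$ is an integer with $0\le k<L/2$. We call $\mathrm{CS}$ *$(\Theta,k)$-accurate* if
$$\mathbf P(\theta_0\in\mathrm{CS})\le\alpha\quad\text{whenever }|\mathcal V(\theta^*)|\ge L-k\text{ and }\theta^*-\theta_0\in\Theta .$$
Let $n^*=n^*(\Theta,L,k)$ be the infimum of the $n$ for which a uniformly valid and $(\Theta,k)$-accurate set exists.

Equivalently, $n^*$ is the sample size needed to test
$$H_0:|\mathcal V(0)|>L/2\qquad\text{against}\qquad H_1:|\mathcal V(\theta)|\ge L-k\text{ for some }\theta\in\Theta\tag{3}$$
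with both error probabilities at most $\alpha$. A confidence set gives a test by rejecting when $0\notin\mathrm{CS}$. A test gives a confidence set by retaining each $\theta_0$ for which it accepts the data $\{X_l-\theta_0\}$.

### 2.2 The oracle benchmark

For $\kappa\ge0$, consider testing $\theta=0$ from a single observation $Y\sim\mathcal N(\theta,I_d/t)$. Let $N(\kappa)$ be the infimum of the $t$ for which some test has level $\alpha e^{-\kappa}$ and power at least $1-\alpha$ throughout $\Theta$. An oracle that pools $L-k$ eligible sites needs $N(0)/(L-k)$ observations per site. The function $N$ depends on $\Theta$, but not on $L$ or $k$.

**Example 1.** Suppose that the direction of $\theta^*$ is unrestricted, $d\ge\sqrt L$ and $k\le\sqrt L$. The following orders of $\|\theta^*\|^2$ are needed to exclude zero.

| Approach | Order of $\Vert\theta^*\Vert^2$ |
|---|---|
| One eligible site | $\sqrt d/n$ |
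| Averaging $\Vert X_l\Vert^2-d/n$ over the eligible sites | at least $\sqrt d/(nL^{1/2})$ |
| Best uniformly valid method | $\sqrt d/(nL^{3/4})$ |
| Pooling the vectors of the eligible sites | $\sqrt d/(nL)$ |

The second line holds because each summand has variance at least $2d/n^2$. The other lines follow from Theorem 4.

The oracle interval of Guo et al. (2023) aggregates site-level estimates of the target, as in the second line. For excluding zero, a uniformly valid method can improve on that line by a factor of $L^{1/4}$. It cannot gain the remaining factor of $L^{1/4}$.

## 3 Inference along a Selected Direction

We describe a test of (3). Confidence sets follow by inversion. Let $\eta=\alpha/10$, and let $w_0\le1/3$ be a small constant depending on $\alpha$. The main construction applies when $w\le w_0$.

### 3.1 Direction selection and certification

We first split each estimate by adding noise, as in Rasines and Young (2023). Apply an orthogonal $3\times3$ matrix with first column $(1,1,1)^\top/\sqrt3$ to $\sqrt nX_l$ and two artificial standard Gaussian vectors. This gives independent vectors
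$$U_l,\ U_l',\ U_l''\sim\mathcal N(v_l,I_d),\qquad v_l=\sqrt{n/3}\,\theta^{(l)}.$$
Let $D:\mathbb R^d\to\mathbb R$ be a continuously differentiable, convex, 1-Lipschitz function that measures evidence against zero.

**Step 1: selecting a direction.** Draw one more standard Gaussian vector $Z_0$. For every set $S$ of $L-k$ sites, and all disjoint $A,B\subset S$ of size $k$, define
$$Y_S=\frac{\sum_{l\in S}U_l+\sqrt{2k}\,Z_0}{\sqrt{L+k}},\qquad
Y_{S,A,B}=\frac{\sum_{l\in S}U_l+\sum_{l\in A}U_l'-\sum_{l\in B}U_l'}{\sqrt{L+k}}.$$
Both vectors have covariance $I_d$. Choose $\widehat S$ to maximize
$$\operatorname{score}(S)=2D(Y_S)-\max_{A,B}D(Y_{S,A,B}).\tag{4}$$
Let $\widehat u$ be the unit vector along $\nabla D(Y_{\widehat S})$, or any unit vector if this gradient vanishes.

If $A$ contains all ineligible sites in $S$, then $Y_{S,A,B}$ has twice the bias of $Y_S$. The score therefore discounts evidence that grows when the bias is doubled.

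**Step 2: certifying a majority.** Draw $\omega$ uniformly from $[0,\sqrt{\ell/2}]$, and compute
$$\widehat F=\frac{e^{\omega^2/2}}{L}\sum_{l=1}^L\exp\{\mathrm i\omega\langle\widehat u,U_l''\rangle\}.$$
Reject $H_0$ if
$$|\widehat F-1/2|>1/2+\tau,\qquad \tau=2w/\sqrt\eta.\tag{5}$$

**Remark 1.** The test (5) has level at most $\alpha$ whatever direction Step 1 returns. Its power does not require $\widehat S$ to recover the eligible sites, or $\widehat u$ to be close to $\theta^*/\|\theta^*\|$. It is enough that $\langle\widehat u,\theta^*\rangle\ge C\sqrt{K/(nL)}$.

### 3.2 Tuning and the remaining case

The function $D$ is obtained from the oracle problem for $\Theta$. Appendix A.3 constructs it and specifies $w_0$.

When $w>w_0$, either $L$ is bounded or $k$ is proportional to $L$, and we use a *subset test*. Put $h=\lfloor L/2\rfloor+1$. Take an oracle test for the mean of $h-k$ sites with both errors at most $2^{-L}\alpha/2$. Reject $H_0$ if every set of $h$ sites contains $h-k$ sites on which this oracle test rejects.

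## 4 Theoretical Justification

We begin with the limit on all procedures.

**Theorem 1.** *Under model (2), for every $d$, $L$, $\Theta$ and $0\le k<L/2$, the following holds. If $n<cN(K)/L$, then the maximal type I and type II errors of any test of (3) sum to at least $0.9$. In particular,*
$$n^*\ge cN(K)/L.$$

The proof uses finitely many configurations. In each, all site parameters are multiples of a single element of $\Theta$. For sparse alternatives, the bound therefore persists if every site is known to be sparse.

The next theorem gives the accuracy of the procedure in Section 3. It imposes no condition on the parameters of the ineligible sites.

**Theorem 2.** *Under model (2), for every $d$, $L$, $\Theta$ and $0\le k<L/2$, the procedure in Section 3 has both errors at most $\alpha$ if*
$$n\ge CN(K_+)/(L-2k).$$

**Corollary 1.** *If in addition $k\le\sqrt L$ or $k\log(eL/k)\log(eL)\le L$, then*
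$$n^*\asymp N(K)/L,$$
*uniformly in $d$ and $\Theta$. For every $k\le0.49L$, the bounds of Theorems 1 and 2 differ by a factor of at most $C\log(eL)$.*

Some restriction on $k$ is needed in Corollary 1. When the ineligible sites are numerous, they can cancel the pooled signal without becoming visible themselves.

**Theorem 3.** *Under model (2), the following statements hold.*

*(a) If $\Theta$ is a single point and $w\le w_0$, then $n^*\asymp N(K)/L$.*

*(b) If $\Theta=\{\theta:\|\theta\|\ge1\}$, $k\ge1$ and $d\ge k^2/L$, then*
$$n^*\ge\Big(\frac{k}{8L}\Big)^2\max\Big\{1,\frac18\sqrt{\frac dL}\Big\}.$$

*(c) Along any sequence with $k/L\to0$ and $k\log L/L\to\infty$, there is no $\kappa=\kappa(L,k)$ such that $n^*\asymp N(\kappa)/L$ uniformly in $d$ and $\Theta$.*

## 5 Application to High-dimensional Prevailing Models

For $1\le s\le d$, define
$$\Theta(s,\rho)=\{\theta:\|\theta\|_0\le s,\ \|\theta\|\ge\rho\},\qquad
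\psi(\kappa)=\kappa+s\log\Big(1+\frac{\sqrt{d\kappa}}{s}\Big).$$
For this set,
$$N(\kappa)\asymp\psi(\kappa)/\rho^2\quad\text{for }\kappa\ge1,\qquad N(0)\asymp N(1).\tag{6}$$
For constant $\kappa$, this is the classical detection rate (Baraud, 2002; Collier, Comminges and Tsybakov, 2017). The same dependence on $\kappa$ occurs in Liu, Gao and Samworth (2021). We verify (6) in Appendix A.5.

**Theorem 4.** *Under model (2), the following statements hold.*

*(a) Let $0\le k<L/2$, and let $\mathrm{CI}$ be a uniformly valid interval for $\|\theta^*\|^2$. There is a configuration with at most $k$ ineligible sites, $\|\theta^*\|_0\le s$ and*
$$\|\theta^*\|^2\ge c\,\psi(K)/(nL),$$
*at which $\mathrm{CI}\supset[0,\|\theta^*\|^2]$ with probability at least $0.4$. Likewise, any uniformly valid set for $\theta^*$ contains zero with probability at least $0.65$ at some such configuration.*

*(b) There is a uniformly valid set $\mathrm{CS}$, depending on $s$ but not on $k$, with the following property for every $k\le L/4$. If at most $k$ sites are ineligible, $\|\theta^*-\theta_0\|_0\le s$ and*
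$$\|\theta^*-\theta_0\|^2\ge C\psi(K_+)/(nL),$$
*then $\mathbf P(\theta_0\in\mathrm{CS})\le\alpha$.*

In the range of Corollary 1, the optimal squared separation is therefore
$$\frac{K+s\log(1+\sqrt{dK}/s)}{nL}.$$
The term $K/(nL)$ is the scalar cost. The second term is the oracle rate with the dimension multiplied by $K$. We record three consequences.

First, for $k\le\sqrt L\le d$, the transition between the sparse and dense regimes moves from $s\asymp\sqrt d$ to $s\asymp\sqrt d\,L^{1/4}$. Beyond it, the rate is $\sqrt d/(nL^{3/4})$.

Second, very sparse models attain the oracle rate with no separation condition. If $d\ge s^3$, $L\le s\log(ed)$ and $k\le L/4$, then $K_+\lesssim L$ and $\psi(K_+)\asymp\psi(1)\asymp s\log(ed)$.

Third, for $s=d\ge L\ge4$ and $k=\lfloor L/4\rfloor$, Theorems 2 and 3(b) give the optimal rate $\sqrt d/(n\sqrt L)$. In this case the exponent of order $L$ from the union bound is necessary.

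## 6 Conclusion and Discussion

Over the range of Corollary 1, uniform validity under the majority rule costs the same as one change of significance level in the pooled problem. This holds whatever the dimension or the structure of the alternatives.

The results assume Gaussian estimates with known covariance. Their constants are not optimized, so they describe the dependence on $L$ and give no numerical guidance for a small consortium. The upper bounds control the probability of covering each false value. They do not bound the diameter of the confidence set. Step 1 enumerates subsets, and we do not know whether its guarantee can be attained efficiently. For general $\Theta$, a logarithmic gap remains when $k$ is proportional to $L$, and the bounds may be further apart as $k/L\to1/2$.

## Appendix A: Proofs

### A.1 The oracle problem

Define
$$\mathcal E(t)=\inf_\pi\log\iint e^{t\langle\theta,\theta'\rangle}\,d\pi(\theta)\,d\pi(\theta'),$$
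where $\pi$ ranges over finitely supported probability measures on $\Theta$. The next lemma is the known tool discussed in Section 1.1.

**Lemma 1.**

*(a) $\mathcal E(\lambda t)\ge\lambda\mathcal E(t)\ge0$ for $\lambda\ge1$.*

*(b) If $t>N(\kappa)$, then $\mathcal E(t)\ge\kappa+\log(9/4)$.*

*(c) For $Y\sim\mathcal N(\theta,I_d/(4t))$, there is a closed convex set $\mathcal C$ such that $\mathbf P_0(Y\notin\mathcal C)$ and $\sup_{\theta\in\Theta}\mathbf P_\theta(Y\in\mathcal C)$ are both at most $e^{-\mathcal E(t)/2}$.*

*Proof.* Part (a) is Jensen's inequality.

The double integral defining $\mathcal E$ is the null second moment of the mixture likelihood ratio. If $t>N(\kappa)$, Cauchy–Schwarz gives $(1-\alpha)^2\le\alpha e^{-\kappa}e^{\mathcal E(t)}$. This proves (b).

For (c), rescale to $t=1$ and write $\mathcal E=\mathcal E(1)$. Let $\gamma$ be the standard Gaussian measure. Let $g$ be the element of least $L^2(\gamma)$ norm in the closed convex hull of the functions $x\mapsto e^{\langle\theta,x\rangle-\|\theta\|^2/2}$, $\theta\in\Theta$. By the projection inequality,
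$$\mathbf Eg(Z)^2=e^{\mathcal E},\qquad \mathbf Eg(\theta+Z)\ge e^{\mathcal E}\quad(\theta\in\Theta).$$
As an almost everywhere limit of nonnegative convex functions, $g$ has a nonnegative convex version. Hence $G(y)=\mathbf Eg(y+\sqrt3Z'/2)^2$ is convex. Since $\mathbf EG(Z/2)=e^{\mathcal E}$, it is finite and continuous.

Borell's (1982) inequality states that, for $f\ge0$, $q<p<1$ and $0\le r\le\sqrt{(1-p)/(1-q)}$, the function $T_rf(z)=\mathbf Ef(rz+\sqrt{1-r^2}Z')$ satisfies $\|T_rf\|_{L^q(\gamma)}\ge\|f\|_{L^p(\gamma)}$. Taking $f=g(\theta+\cdot)^2$, $p=r=1/2$ and $q=-1$ gives
$$\mathbf E\{1/G(\theta+Z/2)\}\le\{\mathbf Eg(\theta+Z)\}^{-2}\le e^{-2\mathcal E}.$$
Markov's inequality proves (c) with $\mathcal C=\{G\le e^{3\mathcal E/2}\}$. ∎

We use three consequences. By (a) and (b),
$$t>2\lambda N(\kappa)\ \Longrightarrow\ \mathcal E(t)\ge\lambda(1+\kappa)\qquad(\lambda\ge1).\tag{7}$$
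By (c),
$$\mathcal E(t)\ge2\kappa+2\log(1/\alpha)\ \Longrightarrow\ N(\kappa)\le4t.\tag{8}$$
Combining them gives
$$N(\kappa)\le N(\kappa')\le C\,\frac{1+\kappa'}{1+\kappa}\,N(\kappa)\qquad(\kappa'\ge\kappa\ge0).\tag{9}$$

### A.2 Proof of Theorem 1

We take $\theta^{(l)}=\xi_l\theta$, with a common random vector $\theta$ and independent scalar multipliers $\xi_l$. The multiplier laws have matching moments, as is usual in scalar lower bounds such as those of Wang et al. (2026). Here we also need their variances to be bounded, so that the ineligible sites do not reveal $\theta$. The following lemma is proved in Section A.2.1.

**Lemma 2.** *For $L\ge4$, there are an integer $J\ge1$, a number $\lambda\in(0,1/2]$, and finitely supported laws $G_0,G_1$ with the following properties.*

*(i) Their first $J$ moments agree, and their common mean $\bar\xi$ satisfies $\bar\xi^2\le40$.*

*(ii) $G_0(\{0\})\ge3/5$ and $G_1(\{1\})\ge1-k/(2L)$. If $k\le\sqrt L$, then $G_1(\{1\})=1$.*

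*(iii) Under either law, $z=\sqrt2(\xi-\bar\xi)$ satisfies $\mathbf E\,z^2e^{\lambda z^2}\le240$.*

*(iv) $\lambda L\ge K/12800$ and $\lceil L/\lfloor\lambda^{-2}\rfloor\rceil\le e^J$.*

We show that, for an absolute constant $c_1>0$, the two errors sum to at least $0.9$ whenever
$$\mathcal E(1600nL)<c_1K.\tag{10}$$
This suffices. If (10) fails, Lemma 1(a) and (8) give $N(K)\le CnL$.

Rescale $\Theta$ so that $n=1$, and put $T=400L$. By (10), some finitely supported $\pi$ satisfies
$$\mathbf E_{\pi\otimes\pi}e^{4Tq}\le e^{c_1K},\qquad q=\langle\theta,\theta'\rangle.\tag{11}$$
We first suppose that $L\ge L_0$, where $L_0$ is a large absolute constant. Under $P_i$, draw $\theta\sim\pi$ and independent $\xi_l\sim G_i$, and then generate the data. By (ii) and binomial tail bounds, the configuration belongs to $H_i$ with probability at least $0.98$. It remains to show that $\mathrm{TV}(P_0,P_1)\le0.06$.

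**Step 1: reduction to one block of sites.** Write $X_l=(Y_l+W_l)/\sqrt2$, where, given the parameters,
$$Y_l\sim\mathcal N(\sqrt2\,\bar\xi\theta,I_d),\qquad W_l\sim\mathcal N(z_l\theta,I_d)$$
are independent. Revealing all these vectors can only increase the total variation distance.

By (iv), the sites can be divided into at most $\min(e^J,L)$ blocks, each of size at most $\lambda^{-2}$. Change the multiplier law from $G_0$ to $G_1$ one block at a time. We bound the effect of one change.

Let $\mathcal O$ consist of all the $Y_l$, together with $(z_l,W_l)$ for the sites outside the block. The law of $(\theta,\mathcal O)$ is the same before and after the change. Given the outside multipliers, $\mathcal O$ is a Gaussian observation of $\theta$ with sample size
$$t=2\bar\xi^2L+\sum_{l\text{ outside}}z_l^2.$$
By (iii), $\mathbf Ee^{\lambda z^2}\le1+240\lambda$. Hence, for any set of sites,
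$$\mathbf P\Big(\sum z_l^2>320L\Big)\le e^{-\lambda L}.\tag{12}$$
In particular, $t\le T$ except with probability $e^{-\lambda L}$.

**Step 2: two posterior draws have a small inner product.** Fix outside multipliers with $t\le T$. Let $\theta,\theta'$ be independent draws from the posterior given $\mathcal O$. Let $\Lambda_\theta$ be the likelihood ratio of $\mathcal O$ against pure noise, and put $\Lambda=\int\Lambda_\theta\,d\pi$. For $f\ge0$, Cauchy–Schwarz gives
$$
\begin{aligned}
\mathbf Ef(q)&=\mathbf E_0\iint f(q)\frac{\Lambda_\theta\Lambda_{\theta'}}{\Lambda}\,d\pi\,d\pi\\
&\le\Big(\mathbf E_0\iint f(q)^2\Lambda_\theta\Lambda_{\theta'}\,d\pi\,d\pi\Big)^{1/2}
\Big(\mathbf E_0\iint\frac{\Lambda_\theta\Lambda_{\theta'}}{\Lambda^2}\,d\pi\,d\pi\Big)^{1/2}\\
&=\{\mathbf E_{\pi\otimes\pi}f(q)^2e^{tq}\}^{1/2}.
\end{aligned}
$$

Put $q_0=r\lambda$, where the absolute constant $r\in(0,e^{-2}]$ is chosen below. By (iv), we may choose $c_1$, depending only on $r$, so that $c_1K\le Tq_0/2$.

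All moments of $q$ under $\pi\otimes\pi$ are nonnegative. Thus $\mathbf E_{\pi\otimes\pi}e^{4T|q|}\le2\,\mathbf E_{\pi\otimes\pi}e^{4Tq}$. Taking $f(q)=\mathbf 1\{|q|>q_0\}e^{T|q|}$ and using (11), we obtain
$$\mathbf E\big[\mathbf 1\{|q|>q_0\}e^{T|q|}\big]\le\big\{e^{-Tq_0}\mathbf E_{\pi\otimes\pi}e^{4T|q|}\big\}^{1/2}\le\sqrt2\,e^{-Tq_0/4}.\tag{13}$$

**Step 3: moment matching within the block.** For a finitely supported signed measure $\nu$ on the block's multiplier vector $\mathbf z=(z_l)$, define
$$\Gamma_\nu(q)=\iint e^{q\langle\mathbf z,\mathbf z'\rangle}d\nu\,d\nu=\sum_{j\ge0}\frac{q^j}{j!}\Big\|\int\mathbf z^{\otimes j}d\nu\Big\|^2.$$
For $q\ge0$, the quantity $\Gamma_\nu(q)^{1/2}$ is a seminorm in $\nu$ and is nondecreasing in $q$. Moreover, $|\Gamma_\nu(q)|\le\Gamma_\nu(|q|)$.

Mix the law of the block's vectors $W_l$ over $\nu$ and over the posterior of $\theta$. Relative to pure noise, the resulting signed density has squared $L^2$ norm $\mathbf E\{\Gamma_\nu(q)\mid\mathcal O\}$.

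Let $\nu_i$ be the law of $\mathbf z$ under $G_i$. For two independent copies of one centered multiplier, (iii) gives
$$\mathbf Ee^{\lambda zz'}\le1+\frac{\lambda^2}{2}\mathbf E\big[z^2z'^2e^{\lambda(z^2+z'^2)/2}\big]\le\exp(240^2\lambda^2/2).$$
The block has size at most $\lambda^{-2}$, so $\Gamma_{\nu_i}(\lambda)\le A_0:=\exp(240^2/2)$. By (i), the terms with $j\le J$ vanish for $\nu_0-\nu_1$. Therefore
$$\Gamma_{\nu_0-\nu_1}(q_0)\le r^{J+1}\Gamma_{\nu_0-\nu_1}(\lambda)\le4A_0r^{J+1}.$$

Let $\nu_i'$ be the restriction of $\nu_i$ to $\{\|\mathbf z\|^2>T\}$. By (12), its mass is at most $e^{-\lambda L}$. Since $2q_0\le\lambda$, Cauchy–Schwarz gives $\Gamma_{\nu_i'}(q_0)\le\sqrt{A_0}\,e^{-\lambda L}$. For $\nu=(\nu_0-\nu_0')-(\nu_1-\nu_1')$, it follows that
$$\Gamma_\nu(q_0)^{1/2}\le C\{r^{(J+1)/2}+e^{-\lambda L/2}\},\qquad
|\Gamma_\nu(q)|\le\Gamma_\nu(q_0)+4\cdot\mathbf 1\{|q|>q_0\}e^{T|q|}.$$

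Bound the $L^1$ norm by the $L^2$ norm, average over $\mathcal O$, and apply (13). After adding the discarded masses, the change of one block moves the law by at most
$$C\{r^{(J+1)/2}+e^{-\lambda L/2}+e^{-Tq_0/8}\}$$
in total variation. Here $C$ is absolute.

**Step 4: summing over the blocks.** We have $e^Jr^{(J+1)/2}\le\sqrt r$ and $\lambda L\ge\sqrt L/12800$. Hence, with absolute constants,
$$\mathrm{TV}(P_0,P_1)\le C\sqrt r+CL\exp(-cr\sqrt L).$$
Choose $r$ and then $L_0$ so that each term is at most $0.03$.

Finally, suppose that $L<L_0$. Decrease $c_1$ so that $c_1K\le0.02$ for all such $L$. Compare the configuration in which all sites equal zero with the mixture in which all equal $\theta\sim\pi$. By (11), the chi-squared divergence is at most $e^{0.02}-1$. The total variation distance is then below $0.1$, which completes the proof. ∎

#### A.2.1 Proof of Lemma 2

If $k\le\sqrt L$, let $G_1$ be the point mass at $1$. Let $G_0$ give mass $2/3$ to $0$ and mass $1/3$ to $3$. Take $J=1$ and $\lambda=L^{-1/2}$. Then $\mathbf Ez^2e^{\lambda z^2}\le4e^4<240$, and the other claims are immediate.

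If $k>\sqrt L$, put
$$J=\lceil\ell\rceil,\qquad \delta^2=k/(400L)\le1/800,\qquad \lambda=\delta^2/(8J).$$
Property (iv) follows from $J\le2\ell$, $K\le2k/\ell$ and $2L\lambda^2+1\le e^\ell$. Define
$$Q(x)=(1-4x^2)\prod_{j=1}^J(1-x^2/j^2),\qquad P(x)=x(x+\delta)(x-2\delta)Q(x).$$
Give each zero $x$ of $P$ the signed weight $\sigma(x)=2\delta^2/P'(x)$. By Lagrange interpolation, $\sigma$ annihilates all polynomials of degree at most $2J+3$. At the three inner zeros,
$$\sigma(0)=-1,\qquad \sigma(-\delta)=\frac{2}{3Q(\delta)}\ge\frac23,\qquad \sigma(2\delta)=\frac1{3Q(2\delta)}>0.$$

The outer zeros are $\pm1/2,\pm1,\dots,\pm J$. At these points, $|x(x+\delta)(x-2\delta)|\ge|x|^3/3$. Also,
$$|Q'(\pm j)|=\frac{4j^2-1}{j}\prod_{i=1}^j\Big(1-\frac{j}{J+i}\Big)^{-1}\ge3j\,e^{j^2/(2J)},$$
and Wallis' product gives $|Q'(\pm1/2)|\ge8/\pi\ge\frac32e^{1/8}$. Every outer zero therefore satisfies
$$|\sigma(x)|\le2\delta^2x^{-4}e^{-x^2/(2J)}.\tag{14}$$
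These bounds sum to at most $70\delta^2$. The positive and negative parts of $\sigma$ thus have a common mass in $[1,1+70\delta^2]$.

Normalize the two parts. Let $G_0$ and $G_1$ be the laws of $\xi=1+\zeta$, where $\zeta=x/\delta$, under the positive and negative parts, respectively. Their first $J$ moments agree. Property (ii) holds because $70\delta^2\le\min\{1/9,k/(2L)\}$.

Under either law, (14) gives
$$\mathbf E\,\zeta^2e^{\delta^2\zeta^2/(2J)}\le4e^{2\delta^2}+2(8+\pi^2/3)\le27.$$
Hence $\bar\xi^2\le40$ and $z^2\le4\zeta^2+108$. Using $e^y\le1+ye^y$, we conclude that
$$\mathbf E\,z^2e^{\lambda z^2}\le e^{14\delta^2}\{108+108(1+14\delta^2)\}\le240.\qquad∎$$

### A.3 Proof of Theorem 2

We first construct $D$. The smoothing and its Lipschitz property are as in Salman et al. (2019).

**Lemma 3.** *Let $R>0$, and suppose that $\mathcal E(t/8)\ge2R^2+4+2\log(1/\eta)$. There is a smooth, convex, 1-Lipschitz function $D$ such that*
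$$\mathbf P\{D(Z)\ge-R\}\le\eta,\qquad \mathbf P\{D(\sqrt t\,\theta+Z)\le R\}\le\eta\quad(\theta\in\Theta).$$

*Proof.* After rescaling, Lemma 1(c) gives a closed convex set $\mathcal C$ such that $\mathbf P(Z+Z'\notin\mathcal C)$ and $\mathbf P(\sqrt t\,\theta+Z+Z'\in\mathcal C)$ are at most $e^{-\mathcal E(t/8)/2}$. The function $p(y)=\mathbf P(y+Z'\notin\mathcal C)$ is smooth and takes values in $(0,1)$. Put $D=\Phi^{-1}\circ p$.

Ehrhard's (1983) inequality states that $\Phi^{-1}\circ\gamma$ is concave under Minkowski convex combinations of convex sets. Since $D(y)=-\Phi^{-1}\{\gamma(\mathcal C-y)\}$, the function $D$ is convex.

For a unit vector $u$,
$$\langle u,\nabla p(y)\rangle=\mathbf E[\langle u,Z'\rangle\mathbf 1\{y+Z'\notin\mathcal C\}]\le\Phi'(D(y)),$$
because a half-space maximizes this expectation among events of probability $p(y)$. Hence $\|\nabla D\|\le1$.

Finally, apply Markov's inequality to $\Phi(D(Z))$ and $\Phi(-D(\sqrt t\,\theta+Z))$, and use $\Phi(-R)\ge\Phi'(R+1)\ge e^{-R^2-2}$. ∎

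The next lemma controls the selection in Step 1. The vectors being compared are highly correlated, which reduces the cost of the union bound by a factor of $\varepsilon$.

**Lemma 4.** *Let $k\le L/3$, and put*
$$t=\frac{n(L-k)^2}{3(L+k)},\qquad \Delta^2=20\varepsilon\{2k\log(eL/k)+\log(3/\eta)\}.$$
*Suppose that $D$ satisfies the conclusion of Lemma 3 with $R\ge3\Delta$. Under $H_1$, with probability at least $1-3\eta$,*
$$\langle\widehat u,\sqrt{n/3}\,\theta^*\rangle\ge R/\sqrt L.$$

*Proof.* We begin with the Maurey–Pisier rotation argument (Pisier, 1986). Let $f$ be smooth and 1-Lipschitz, and put $Z(x)=Z\cos x+Z'\sin x$. Then
$$f(Z(\vartheta))-f(Z)=\int_0^\vartheta\langle\nabla f(Z(x)),\dot Z(x)\rangle\,dx,$$
where $\dot Z(x)$ is standard Gaussian and independent of $Z(x)$. By Jensen's inequality, this difference is sub-Gaussian with variance proxy $\vartheta^2$. If $\vartheta\in[0,\pi/2]$ and $\cos\vartheta\ge1-2\varepsilon$, then $\vartheta^2\le10\varepsilon$. The difference therefore exceeds $\Delta$ with probability at most
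$$\frac\eta3\binom Lk^{-2}.\tag{15}$$
For $k=0$, the difference is identically zero.

Fix a set $V$ of $L-k$ eligible sites, and put $\mu=\sqrt t\,\theta^*$. Write
$$Y_S=\mu+b_S+Z_S,\qquad b_S=\frac{1}{\sqrt{L+k}}\sum_{l\in S\setminus V}\big(v_l-\sqrt{n/3}\,\theta^*\big),$$
where $Z_S$ is standard Gaussian. For each $S$, fix disjoint $A_S,B_S\subset S$ of size $k$ with $S\setminus V\subset A_S$. Then $Y_{S,A_S,B_S}$ has mean $\mu+2b_S$.

Consider the inequalities
$$
\begin{aligned}
D(Y_{V,A,B})&\le D(Y_V)+\Delta&&\text{for all }A,B,\\
D(Z_S)&\le D(Z_V)+\Delta&&\text{for all }S,\\
D(Y_S+b_S)&\le D(Y_{S,A_S,B_S})+\Delta&&\text{for all }S.
\end{aligned}\tag{16}
$$
Each compares two jointly Gaussian vectors with the same mean and covariance $I_d$. Their cross-covariance is a multiple of $I_d$, with coefficient at least $(L-k)/(L+k)\ge1-2\varepsilon$. There are at most $3\binom Lk^2$ comparisons. By (15), they all hold with probability at least $1-\eta$.

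On this event, take $S=\widehat S$ and $u=\nabla D(Y_S)$. Convexity gives
$$\langle u,\mu+b_S\rangle\ge D(Y_S)-D(Z_S),\qquad \langle u,b_S\rangle\le D(Y_S+b_S)-D(Y_S).$$
Subtracting, and using (16) and the maximality of $\widehat S$ in (4), we obtain
$$
\begin{aligned}
\langle u,\mu\rangle&\ge\operatorname{score}(\widehat S)-D(Z_V)-2\Delta\\
&\ge\operatorname{score}(V)-D(Z_V)-2\Delta\\
&\ge D(Y_V)-D(Z_V)-3\Delta .
\end{aligned}
$$
Except with a further probability $2\eta$, the last expression is at least $2R-3\Delta\ge R$. The claim follows because $\|u\|\le1$ and $(L-k)/\sqrt{L+k}\le\sqrt L$. ∎

We now prove the theorem, first for $w\le w_0$.

**Level.** Condition on $\widehat u$ and $\omega$, which are independent of the $U_l''$. Then $\widehat F$ has mean
$$F=L^{-1}\sum_l e^{\mathrm i\omega\langle\widehat u,v_l\rangle}$$
and variance at most $\sqrt{e+k^2/L}/L$. Chebyshev's inequality gives
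$$\mathbf P(|\widehat F-F|>\tau)\le\frac{\eta}{2(1+k/\sqrt L)}.\tag{17}$$
Under $H_0$, a fraction $p>1/2$ of the terms in $F$ equal one, and the others have modulus one. Hence $|F-1/2|\le(p-1/2)+(1-p)=1/2$. The type I error is bounded by (17).

**Power.** Put $R=\max\{3\Delta,\sqrt{C_1K}\}$, with $C_1$ chosen below. Then $R^2\lesssim K_+$. In Lemma 4 we have $t\ge nL/9$. By (7), the condition of Lemma 3 holds when $nL\ge CN(K_+)$.

On the event of Lemma 4, the number $a=\langle\widehat u,\sqrt{n/3}\,\theta^*\rangle$ satisfies $a\sqrt{\ell/2}\ge\sqrt{C_1w/2}$. We have $|F-e^{\mathrm i\omega a}|\le2\varepsilon$ and
$$|e^{\mathrm i\omega a}-1/2|=\{1/4+2\sin^2(\omega a/2)\}^{1/2}\ge1/2+\sin^2(\omega a/2).$$
The test therefore rejects if $|\widehat F-F|\le\tau$ and $|\sin(\omega a/2)|>y$, where
$$y=\sqrt{2\varepsilon+2\tau}\le\sqrt6\,\eta^{-1/4}\sqrt w.$$

In each quarter period, the set $\{x:|\sin x|\le y\}$ has length at most $\pi y/2$. Consequently,
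$$\mathbf P\{|\sin(\omega a/2)|\le y\mid\widehat u\}\le y\Big(1+\frac{\pi}{a\sqrt{\ell/2}}\Big)\le\sqrt6\,\eta^{-1/4}\big(\sqrt{w_0}+\pi\sqrt{2/C_1}\big).$$
Choose $w_0$ small and $C_1$ large so that this is at most $\eta$. The type II error is then at most $5\eta\le\alpha$.

**The subset test.** We have $h-k\ge(L-2k)/2$. By Lemma 1(c) and (7), the oracle test required in Section 3.2 exists once $n\ge CN(L)/(L-2k)$.

Under $H_0$, fix $h$ sites with zero parameter. A union bound over their subsets shows that the type I error is at most $\alpha/2$. Under $H_1$, every set of $h$ sites contains $h-k$ eligible sites. A second union bound shows that the type II error is at most $\alpha/2$.

If $w>w_0$, then $K_+\ge1+k^2/L\ge Lw^2/2\gtrsim L$. Hence $N(L)\lesssim N(K_+)$ by (9), which completes the proof. ∎

*Proof of Corollary 1.* If $k\le\sqrt L$, then $K_+\asymp K\asymp\sqrt L$. Under the second condition, $K_+-K\le k/\log(eL)\le K$. In both cases, $L-2k\gtrsim L$. For every $k<L/2$, we have $K_+\le K+k\lesssim K\log(eL)$. Both claims now follow from (9). ∎

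### A.4 Proof of Theorem 3

**Part (a).** For $\Theta=\{\theta\}$, the Neyman–Pearson lemma gives $N(\kappa)\asymp(1+\kappa)/\|\theta\|^2$. Omit Step 1 and take $\widehat u=\theta/\|\theta\|$. The power calculation above applies when $n\|\theta\|^2/3\ge C_1K/L$. Theorem 1 gives the matching lower bound.

**Part (b).** Put $p=k/(8L)$. Draw $\theta$ uniformly from $\{\pm d^{-1/2}\}^d$, and set $\theta^{(l)}=\xi_l\theta$. The independent multipliers equal $1$ with probability $1-p$ and $-(1-p)/p$ otherwise. By Markov's inequality, $H_1$ holds with probability at least $7/8$. Also,
$$\mathbf E\xi=0,\qquad \mathbf E\xi^2\le1/p,\qquad |\xi|\le1/p.$$

Relative to the all-zero configuration, the mixture satisfies
$$1+\chi^2=\mathbf E_{\theta,\theta'}\big\{\mathbf E_{\xi,\xi'}e^{n\langle\theta,\theta'\rangle\xi\xi'}\big\}^L.$$
For $n=p^2$, use $e^x\le1+x+x^2$ on $[-1,1]$. For $n=p^2\sqrt{d/L}/8$, use Hoeffding's lemma. In both cases,
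$$1+\chi^2\le\mathbf E\exp\{d\langle\theta,\theta'\rangle^2/64\}\le(1-1/32)^{-1/2},$$
since $\sqrt d\langle\theta,\theta'\rangle$ is sub-Gaussian with variance proxy one. The total variation distance is below $0.07$. The errors of any test therefore sum to at least $1-0.07-1/8>2\alpha$. Smaller values of $n$ are covered by adding noise.

**Part (c).** Along the sequence, $K\asymp k/\log L=o(k^2/L)$. If a common $\kappa$ existed, part (a) would force $1+\kappa\asymp K$. Take the set in part (b) with $d=\lceil k^2/L\rceil$. By (6), $N(\kappa)\lesssim K+\sqrt{dK}=o(k^2/L)$. Part (b) gives $Ln^*\ge k^2/(64L)$, a contradiction. ∎

### A.5 Proofs of (6) and Theorem 4

**Proof of (6).** The comparison $N(0)\asymp N(1)$ follows from (9). Let $\kappa\ge1$ and $y=\sqrt{d\kappa}/s$.

By Lemma 1(b), $\mathcal E(t)\le\kappa$ implies $N(\kappa)\ge t$. A point mass prior gives $N(\kappa)\ge\kappa/\rho^2$.

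Next, draw a uniform support of size $s$, with independent entries $\pm\rho/\sqrt s$ on it. The moment generating function of a hypergeometric variable is at most that of the corresponding binomial variable (Hoeffding, 1963). Hence
$$\mathcal E(t)\le\frac{s^2}{d}\{\cosh(t\rho^2/s)-1\}.$$
At $t\rho^2=s\log(1+y)$, the right side is at most $s^2y^2/(2d)=\kappa/2$. This proves the lower bound.

For the upper bound, let $f(x)=\{\sum_j(|x_j|-a)_+^2\}^{1/2}$, which is 1-Lipschitz. Put
$$m_0=\mathbf Ef(Z)^2\le de^{-a^2/2},\qquad m_1=\mathbf Ef(\sqrt t\,\theta+Z)^2,\qquad b=\sqrt{2\kappa+2\log(1/\alpha)}.$$
Reject when $f(\sqrt t\,Y)>\sqrt{m_0}+b$. Gaussian concentration gives level at most $\alpha e^{-\kappa}$. The variance of $f$ is at most one, so concentration also gives power at least $1-\alpha$ provided that
$$m_1-m_0\ge1+4b\sqrt{m_0}+4b^2.\tag{18}$$

If $y\le1$, take $a=0$. Then $m_1-m_0=t\|\theta\|^2$ and $b\sqrt{m_0}\lesssim\sqrt{d\kappa}\lesssim\psi(\kappa)$.

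If $y>1$, take $a^2=4\log(1+y)$. Then $m_0\le s^2/\kappa$, and Jensen's inequality on the support of $\theta$ gives $m_1-m_0\ge t\|\theta\|^2/2-s(a^2+1)$.

In both cases, $t\rho^2\ge C\psi(\kappa)$ implies (18). ∎

**Proof of Theorem 4(a).** Apply Theorem 1 and (6) with $\rho^2=c\psi(K)/(nL)$. The test that rejects when zero is excluded has level $\alpha$. At one of the finitely many alternative configurations, zero is therefore covered with probability at least $0.9-\alpha\ge0.65$. At that configuration, a uniformly valid interval covers both zero and $\|\theta^*\|^2$ with probability at least $0.9-2\alpha\ge0.4$. ∎

**Proof of Theorem 4(b).** We display the dependence of $w$ and $K_+$ on $k$. Let $k_j=\lfloor2^j\sqrt L\rfloor$ for $j\ge0$. For each $j$ with $w(k_j)\le w_0$, run Steps 1 and 2 with $k_j$ and $\Theta(s,\rho_j)$, where $\rho_j^2=C\psi(K_+(k_j))/(nL)$. Also run the subset test with $k=\lfloor L/4\rfloor$ and $\rho^2=C\psi(L)/(nL)$. Reject if any of these tests rejects.

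Since $1+k_j/\sqrt L\ge2^j$, (17) bounds the total type I error by
$$\sum_{j\ge0}\eta2^{-j-1}+\alpha/2\le\alpha.$$

For a given $k\le L/4$, take the smallest $j$ with $k_j\ge k$. Then $k_j\le\max(\sqrt L,2k)$, so $K_+(k_j)\lesssim K_+(k)$ and $w(k_j)\le2w(k)$. The function $\psi$ is increasing and satisfies $\psi(\lambda\kappa)\le\lambda\psi(\kappa)$ for $\lambda\ge1$.

If $w(k_j)\le w_0$, the $j$-th test has the required power. Otherwise $K_+(k)\gtrsim L$, and the subset test has the required power. Inverting the combined test gives $\mathrm{CS}$. ∎
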